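\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{The Exact Asymptotic Minimax Risk of Regression with a Low Rank Matrix and a Sparse Vector under Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
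\maketitle

\begin{abstract}
We study linear regression with an $m\times q$ matrix coefficient of rank at most $r$ and a $p$-dimensional vector coefficient with at most $s$ nonzero entries. The predictors have independent standard normal entries, and the noise is normal with variance $\sigma^2$. Suppose that $s/p\to0$, $r(m+q-r)/n\to a<1$ and $2s\log(p/s)/n\to b<\infty$. We prove that the minimax mean squared error, with no bound on the size of the coefficients, converges to $\sigma^2\{e^{b/(1-a)}/(1-a)-1\}$. The main tool is a replica formula for the Gaussian linear model that holds for every prior on a ball of fixed radius, uniformly in the dimension and with no independence or symmetry assumption. It gives the asymptotic mutual information and, up to an arbitrarily small relative change of the sample size, the Bayes risk. Our estimators are not shown to be computable in polynomial time.
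\end{abstract}

\section{Introduction}\label{sec:intro}
Many studies record a two-dimensional array and a list of scalar measurements for each subject. Examples include an electroencephalogram with clinical variables, and a panel of regional time series with demographic indicators. For such data, Zhou and Li \cite{ZL} used the model
\begin{equation}\label{model}
y_i=\langle X_i,B\rangle+\langle z_i,\gamma\rangle+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $B\in\R^{m\times q}$ and $\gamma\in\R^p$ are unknown and the $\varepsilon_i$ are independent $\cN(0,\sigma^2)$ variables. Typically $B$ has a low rank $r$ and $\gamma$ has a small number $s$ of nonzero entries.

Lin, Zeng and Zhang \cite{LZZ} estimate both coefficients by convex regularization, for instance with the penalty $\rho\|B\|_*+\lambda\|\gamma\|_1$. They give a second-order algorithm and study consistency when the dimensions are fixed. Their simulations belong to a different regime. One of them has standard normal predictors, $n=300$, $m=q=50$, $p=1000$, $r=2$ and $s=10$. The two complexities $r(m+q-r)$ and $2s\log(p/s)$ are then about $0.65n$ and $0.31n$. This raises two questions: how small can the error be when both complexities are of order $n$, and how much does each coefficient interfere with the other?

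The minimax literature mostly treats the two structures separately. Rates up to constant factors were obtained in \cite{CP} for low rank matrices and in \cite{RWY} for sparse vectors. Su and Cand\`es \cite{SC} found the sharp constant for sparse vectors when the risk tends to zero. Verzelen \cite{Ve} showed that the risk grows exponentially in $s\log(p/s)/n$ when this ratio is large, with unmatched constants in the exponent. For $d$ unstructured coefficients and Gaussian design, the risk is exactly $\sigma^2d/(n-d-1)$; see \cite{Mo}. Precise errors are also known for particular convex and nonconvex estimators \cite{OTH,AV}.

A second line of work computes Bayes risks. For priors with independent and identically distributed entries, the replica formula of Tanaka \cite{Ta} and Guo and Verd\'u \cite{GV} was proved by Reeves and Pfister \cite{RP} and by Barbier et al.\ \cite{BMDK,BM}. Rotationally invariant matrix priors, with $n$ proportional to the number of entries, are treated in \cite{XMZK}. Reeves, Xu and Zadik \cite{RXZ} proved an all-or-nothing transition for very sparse binary vectors, and Reeves \cite{Re1} proposed an extension of the replica formula to dependent signals. A minimax upper bound, however, has to cover \emph{all} priors on the parameter set. In \eqref{model}, this includes arbitrary dependence between $B$ and $\gamma$, in a dimension that may be far larger than $n$.

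This paper makes three contributions, all for Gaussian design and noise. First, we determine the limit of the minimax risk in \eqref{model} when $s/p\to0$, both complexities are proportional to $n$, and the matrix uses a fraction $a<1$ of the observations (Theorem~\ref{thm:main}). Second, we prove a replica formula for every prior on a ball of fixed radius (Theorem~\ref{thm:gen}). The usual formula is false in this generality, and it becomes true when its potential is minimized separately for each signal. Third, this formula reduces the minimax risk over any subset of such a ball to a quantity defined by denoising alone, up to an arbitrarily small relative change of $n$ (Remark~\ref{rem:gen}).

Our proof builds on several existing ideas. Adding one observation at a time, with a conditional central limit theorem, comes from \cite{RP,Re2}. The adaptive choice of an interpolation path comes from \cite{BM}, and the Hamilton--Jacobi viewpoint from \cite{Mou}. The new step is to show that the posterior variance concentrates \emph{given the signal}, whatever the bounded prior. This yields one Hamilton--Jacobi equation for each signal.

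Section~\ref{sec:minimax} states the minimax theorem. Section~\ref{sec:gen} proves the general formula and applies it to \eqref{model}, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:main} removes the bound on the signal, and Appendix~\ref{app:den} proves an auxiliary denoising estimate.

\vspace{2mm}
\noindent{\bf Notations and preliminaries.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\KL$ for the Kullback--Leibler divergence and $I$ for mutual information. The letter $W$ denotes an independent standard normal vector or matrix, and $K,c$ denote positive constants that may change between lines. We use three standard facts.

First, the I-MMSE identity \cite{GSV} says that $2\frac{d}{d\tau}I(\theta;\sqrt\tau\theta+W)$ is the Bayes risk for estimating $\theta$ from $\sqrt\tau\theta+W$. This risk is nonincreasing in $\tau$. Second, if a random $s$-sparse vector $\gamma\in\R^p$ lies in a fixed ball of radius $L$, then conditioning on a set of size $s$ that contains its support gives
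\begin{equation}\label{eq:cap}
I(\gamma;\sqrt\tau\gamma+W)\le\log\binom ps+\frac s2\log\Big(1+\frac{\tau L^2}{s}\Big).
\end{equation}
Third, in our models the minimax risk is the supremum of the Bayes risks of finitely supported priors. To see this, fix a number above that supremum and a parameter $\theta_0$. The estimators whose risks at $\theta_0$ and $\theta$ do not exceed this number form a bounded, closed and convex subset of $L^2(\PP_{\theta_0})$. These sets are weakly compact, and any finitely many of them intersect by the minimax theorem for finite parameter sets.

\section{Minimax Risk Analysis}\label{sec:minimax}
We identify $(B,\gamma)$ with $\theta=({\rm vec}(B),\gamma)$ and put $x_i=({\rm vec}(X_i),z_i)$. Without loss of generality $m\ge q\ge r$. Define
\[
\Theta:=\{(B,\gamma):{\rm rank}(B)\le r,\ \|\gamma\|_0\le s\},\qquad
R_n:=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \E_\theta\|\hat\theta-\theta\|^2,
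\]
where the infimum is over all measurable estimators and $\sigma>0$ is fixed. The positive integers $m,q,r,p,s$ depend on $n$.

\begin{assumption}\label{ass}
The entries of all $X_i$ and $z_i$ are independent standard normal variables, independent of the noise. With $d:=r(m+q-r)$, as $n\to\infty$,
\[
\frac dn\to a\in[0,1),\qquad \frac sp\to0,\qquad \frac{2s\log(p/s)}{n}\to b\in[0,\infty).
\]
\end{assumption}

Under this assumption $s=o(n)$, and $R_n$ is also the minimax excess prediction error. The aspect ratio and the ratio $r/q$ are unrestricted, as are the sizes of the singular values of $B$ and of the entries of $\gamma$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Then
\[
\lim_{n\to\infty}R_n=\sigma^2\{\Psi(a,b)-1\},\qquad\text{where}\quad
\Psi(a,b):=\frac1{1-a}\exp\Big(\frac b{1-a}\Big).
\]
\end{theorem}

\noindent\textbf{Sketch of proof.}
Take $\sigma=1$. Theorem~\ref{thm:gen} says that $n$ regression observations act like one direct observation $\sqrt{nu}\,\theta+W$. Here $u$ minimizes a scalar potential, and the Bayes risk is $1/u-1$. The matrix contributes at most $a/u$ to the slope of the potential, while the vector contributes a concave term whose total increase is at most $b$. These constraints force $1/u\le\Psi(a,b)$ (Proposition~\ref{prop:up}). The bound is approached by a diffuse perturbation of a large matrix, together with spikes that are just too weak to be located (Proposition~\ref{prop:low}). Two pilot estimators then reduce unbounded priors to bounded ones. The proof is completed in Appendix~\ref{app:main}. \hfill$\blacksquare$

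\begin{remark}
Let $\sigma=1$, and let $R_{\rm mat}=a/(1-a)$ and $R_{\rm vec}=e^b-1$ be the limits obtained for $b=0$ and for $a=0$. The joint limit $R$ satisfies
\[
1+R=(1+R_{\rm mat})(1+R_{\rm vec})^{1+R_{\rm mat}}.
\]
The two risks therefore add only to first order. For $(a,b)=(0.5,0.5)$ their sum is $1.65$, whereas $R\approx4.44$. For $(a,b)=(0.75,1)$ the two numbers are $4.72$ and $217$. The limit is finite for every $b$ when $a<1$. If instead $a\ge1$, then $R_n\to\infty$, since the risk is nonincreasing in the sample size.
\end{remark}

By rescaling, we take $\sigma=1$ from now on.

\section{A Replica Formula for Arbitrary Bounded Priors}\label{sec:gen}
Let $\theta\in\R^N$ have a prior $\pi$. Consider the observations
\[
y_i=\langle x_i,\theta\rangle+\varepsilon_i\quad(i\ge1),\qquad Y_\tau=\sqrt\tau\,\theta+W,
\]
where the $x_i$, the $\varepsilon_i$ and $W$ are standard normal and independent of each other and of $\theta$. Let $M_\pi(k,\tau)$ be the Bayes risk under squared error, given $Y_\tau$ and the first $k$ pairs $(x_i,y_i)$. Write $M_\pi(k):=M_\pi(k,0)$. For each value of $\theta$, define
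\[
D_\theta(\tau):=\KL\Big(\cN(\sqrt\tau\theta,I_N)\ \Big\|\ \int\cN(\sqrt\tau\theta',I_N)\,\pi(d\theta')\Big)
\]
and the potential
\[
F_\theta(u):=\frac2nD_\theta(nu)+h(u),\qquad h(u):=u-1-\log u,\qquad u>0.
\]
Suppose $\pi$ is supported on a ball of radius $L$. Lemma~\ref{lem:reg} below gives $0\le2D_\theta'\le4L^2$, so all minimizers of $F_\theta$ lie in $[(1+4L^2)^{-1},1]$. Let $u_\theta$ be the smallest one.

\begin{theorem}\label{thm:gen}
Fix $L>0$ and $\epsilon\in(0,1)$. The following hold as $n\to\infty$, uniformly over $N$ and over all priors $\pi$ supported on a ball of radius $L$ in $\R^N$.
\begin{enumerate}
\item[(a)] The mutual information satisfies
\[
\frac2nI\big(\theta;(x_i,y_i)_{i\le n}\big)=\E\min_{u>0}F_\theta(u)+o(1).
\]
\item[(b)] The Bayes risk satisfies
\begin{align*}
1+M_\pi(\lceil(1+\epsilon)n\rceil)&\le(1+\epsilon)\,\E[1/u_\theta]+o(1),\\
1+M_\pi(\lfloor(1-\epsilon)n\rfloor)&\ge(1-\epsilon)\,\E[1/u_\theta]-o(1).
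\end{align*}
\item[(c)] Uniformly in $0\le\tau\le n$, we have $M_\pi(n)\le M_\pi(0,\tau)+L^2(1+L^2)\tau/n+o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:gen}
The usual replica formula has $\min_u\E F_\theta(u)$ in (a). To see that this can fail, let $\pi$ be the equal mixture of the point mass at zero and the uniform law on the unit sphere. As $N\to\infty$, $F_\theta(u)$ tends to $u\|\theta\|^2+h(u)$. The correct value is thus $\frac12\log2$, while the usual formula gives $\log\frac32$.

The change of sample size in (b) allows for jumps of the risk, such as those in \cite{RXZ}. Taking the supremum over priors in (b) shows that the minimax risk over any subset of the ball is $\sup_\pi\E[1/u_\theta]-1$, in the same two-sided sense. If the design has a known covariance $\Sigma$, the theorem applied to $\Sigma^{1/2}\theta$ describes the prediction risk.
\end{remark}

\subsection{The Effect of One More Observation}
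All quantities in Theorem~\ref{thm:gen} are invariant under translation, so we center the ball at zero. Until the end of its proof, constants and $o(\cdot)$ terms depend only on $L$ and $\epsilon$. We write $o_1(t_n)$ for a random variable whose $L^1$ norm is $o(t_n)$.

Fix $\tau$, and let $\cF_k$ be generated by $Y_\tau$ and the first $k$ pairs. Denote the posterior by $\pi_k$, its mean by $\hat\theta_k$ and its covariance by $C_k$. Set
\[
V_k:=\tr C_k\le L^2,\qquad Q_k:=\|\theta-\hat\theta_k\|^2\le4L^2,\qquad \ell_k:=\log(1+V_k).
\]
We have $\pi_k(d\theta')\propto e^{-H(\theta'-\theta)}\pi(d\theta')$, where
\[
H(\delta):=\sum_{i\le k}\Big(\frac12\langle x_i,\delta\rangle^2-\varepsilon_i\langle x_i,\delta\rangle\Big)+\frac\tau2\|\delta\|^2-\sqrt\tau\langle W,\delta\rangle .
\]
The information density and its conditional mean are
\[
\cI(k,\tau):=-\log\int e^{-H(\theta'-\theta)}\pi(d\theta'),\qquad D_\theta(k,\tau):=\E[\cI(k,\tau)\mid\theta].
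\]
Thus $D_\theta(0,\tau)=D_\theta(\tau)$ and $\E D_\theta(k,\tau)=I(\theta;\cF_k)$. The first identity below is a conditional form of the mismatched estimation formula of Verd\'u \cite{Vu}.

\begin{lemma}\label{lem:reg}
The function $D_\theta(k,\cdot)$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, where
\[
2\partial_\tau D_\theta(k,\tau)=\E[Q_k\mid\theta],\qquad\partial_\tau^2D_\theta(k,\tau)\le L^2/\tau .
\]
Moreover, $\E(\cI(k,\tau)-D_\theta(k,\tau))^2\le4k+4L^2(k+\tau)$.
\end{lemma}
\begin{proof}
The bounded support permits differentiation under the integrals, and
\[
2\partial_\tau\cI=Q_k+V_k-\tau^{-1/2}\langle W,\hat\theta_k-\theta\rangle .
\]
Since $\nabla_W\hat\theta_k=\sqrt\tau C_k$, Gaussian integration by parts gives the first identity. In the variable $z=\sqrt\tau$, we have $\partial_z^2\cI=\int\partial_z^2H\,d\pi_k-{\rm Var}_{\pi_k}(\partial_zH)\le4L^2$. Hence $2\partial_\tau D_\theta+4\tau\partial_\tau^2D_\theta\le4L^2$, and the second claim follows because $\partial_\tau D_\theta\ge0$.

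A posterior draw $\theta'$ has the same joint law with the data as $\theta$. So $\varepsilon_i':=y_i-\langle x_i,\theta'\rangle$ is standard normal. The gradients of $\cI$ in $\varepsilon_i$, $x_i$ and $W$ are the posterior means of $\varepsilon_i'-\varepsilon_i$, $\varepsilon_i'(\theta-\theta')$ and $\sqrt\tau(\theta-\theta')$. Their mean squared norms are at most $4$, $4L^2$ and $4L^2\tau$. The last claim follows from the Gaussian Poincar\'e inequality, applied given $\theta$ and then averaged over $\theta$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\eta_k:=\E\|C_k\|+\E|Q_k-V_k|$. The following hold uniformly in $0\le\tau\le3n$.
\begin{enumerate}
\item[(a)] $\sum_{k<3n}\eta_k=o(n)$, and $\E(\ell_j-\ell_k)_+\le\eta_k$ whenever $j\ge k$.
\item[(b)] $2D_\theta(k,\tau)-2D_\theta(0,\tau)=\sum_{j<k}\ell_j+o_1(n)$, uniformly in $k\le3n$.
\item[(c)] $\sum_{k<2n}\big|2D_\theta(k+1,\tau)-2D_\theta(k,\tau)-\log(1+\E[Q_k\mid\theta])\big|=o_1(n)$.
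\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $x=x_{k+1}$ and $e_k=y_{k+1}-\langle x,\hat\theta_k\rangle$. Given $\cF_k$ and $x$, the estimator $\hat\theta_k+C_kx\,e_k/(1+\langle x,C_kx\rangle)$ has risk $V_k-\|C_kx\|^2/(1+\langle x,C_kx\rangle)$. Also
\[
\E_x\big[\|C_kx\|^2\langle x,C_kx\rangle\big]=\tr C_k^2\,\tr C_k+2\tr C_k^3\le3L^2\|C_k\|^2 .
\]
The Cauchy--Schwarz inequality then gives $\E V_k-\E V_{k+1}\ge\E\|C_k\|^2/(1+3L^2)$. Hence $\sum_k\E\|C_k\|^2\le K$.

Next, $Q_k=\|\theta\|^2-2\langle\theta,\hat\theta_k\rangle+\|\hat\theta_k\|^2$ has conditional mean $V_k$ given $\cF_k$. The statistic $k^{-1}\sum_{i\le k}y_i^2-1$ estimates $\|\theta\|^2$ with mean squared error at most $2(1+L^2)^2/k$. Therefore, for $k\ge1$,
\[
\E|Q_k-V_k|\le(1+L^2)\sqrt{2/k}+2L(\E\|C_k\|)^{1/2}.
\]
This proves the first claim. For $j\ge k$ we have $V_j\le\E[Q_k\mid\cF_j]$. So $(V_j-V_k)_+\le\E[|Q_k-V_k|\mid\cF_j]$, which proves the second.

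(b) Let $\xi,\xi'$ be independent posterior draws minus $\hat\theta_k$, and let $\varphi$ be the standard normal density. Given $\cF_k$ and $x$, the residual $e_k$ has density $p_k(z)=\E_\xi\varphi(z-\langle x,\xi\rangle)$. Let $\bar p_k$ be the $\cN(0,1+V_k)$ density. The function $g(v)=(2\pi(2+v))^{-1/2}$ is $1$-Lipschitz on $[0,\infty)$. Integrating over $z$ and $x$ gives
\[
\E\int(p_k-\bar p_k)^2=\E\big[g(\|\xi-\xi'\|^2)-2g(\|\xi\|^2+V_k)+g(2V_k)\big]\le4\eta_k .
\]
Here we used $\E[\langle\xi,\xi'\rangle^2\mid\cF_k]=\|C_k\|^2$, and the fact that $\|\xi\|^2$ and $Q_k$ have the same conditional law.

Write $\KL(p_k\|\bar p_k)=\int(p_k\log(p_k/\bar p_k)-p_k+\bar p_k)$ and fix $T\ge1$. On $|z|\le T$, bound the integrand by $(p_k-\bar p_k)^2/\bar p_k$. On $|z|>T$, bound it by $K(1+z^2)p_k+\bar p_k$, using $p_k\le1$. Since $\E e_k^4\le K$,
\[
\E\,\KL(p_k\|\bar p_k)\le Ke^{T^2/2}\eta_k+K/T^2 .
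\]
As $T$ is arbitrary, these divergences sum to $o(n)$ over $k<3n$. Pinsker's inequality gives $\int p_k|\log(p_k/\bar p_k)|\le\KL+\sqrt{2\KL}$. So $\zeta_k:=2\log(\bar p_k/p_k)(e_k)$ satisfies $\sum_{k<3n}\E|\zeta_k|=o(n)$.

Now $\cI(k+1,\tau)-\cI(k,\tau)=\log(\varphi(\varepsilon_{k+1})/p_k(e_k))$. In other words,
\begin{equation}\label{eq:inc}
2\cI(k+1,\tau)-2\cI(k,\tau)=\ell_k+\Big(\frac{e_k^2}{1+V_k}-1\Big)-(\varepsilon_{k+1}^2-1)+\zeta_k .
\end{equation}
The first bracket is a martingale difference for $(\cF_k)$. The second forms an independent centered sequence. Both have bounded variances, so their partial sums are $O(\sqrt n)$ in $L^2$. Summing \eqref{eq:inc} and using Lemma~\ref{lem:reg} proves (b).

(c) For an integer $1\le\bar n\le n$, let $\bar\ell_k:=\bar n^{-1}\sum_{k\le j<k+\bar n}\ell_j$. By (a),
\[
\E|\ell_k-\bar\ell_k|\le\E(\ell_k-\bar\ell_k)+2\eta_k .
\]
Summed over $k<2n$, the first term on the right telescopes to at most $K\bar n$. By (b), $\bar\ell_k$ is within $o(n)/\bar n$ in $L^1$ of $2(D_\theta(k+\bar n,\tau)-D_\theta(k,\tau))/\bar n$, which depends only on $\theta$. Let $A_k(\theta)$ be this quantity clipped to $[0,\log(1+L^2)]$. If $\bar n/n\to0$ slowly enough, then
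\[
\sum_{k<2n}\E|\ell_k-A_k(\theta)|=o(n).
\]
By (a), also $\sum_{k<2n}\E|1+Q_k-e^{A_k(\theta)}|=o(n)$. Hence both $\E[\ell_k\mid\theta]$ and $\log(1+\E[Q_k\mid\theta])$ equal $A_k(\theta)$, up to errors whose $L^1$ norms sum to $o(n)$. Finally, the conditional mean of \eqref{eq:inc} given $\theta$ is
\[
\E\big[\ell_k+(Q_k-V_k)/(1+V_k)+\zeta_k\bigm|\theta\big].
\]
The $L^1$ norms of the last two terms also sum to $o(n)$, which proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}
For $t\in[0,2]$ and $u\ge0$, let $f(t,u):=\frac2nD_\theta(nt,nu)$, interpolated linearly between integer values of $nt$. Lemma~\ref{lem:reg} gives
\[
0\le\partial_uf\le4L^2,\qquad\partial_u^2f\le2L^2/u .
\]
For $k\le nt\le k+1$, the derivative $\partial_uf$ lies between $\E[Q_k\mid\theta]$ and $\E[Q_{k+1}\mid\theta]$. Since $\sum_k\E\|\hat\theta_{k+1}-\hat\theta_k\|^2\le L^2$, we have $\sum_{k<2n}\E|Q_{k+1}-Q_k|=O(\sqrt n)$. Lemma~\ref{lem:step}(c) thus yields the approximate Hamilton--Jacobi equation
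\begin{equation}\label{eq:HJ}
\partial_tf=\log(1+\partial_uf)+\omega,\qquad\E\int_0^2\!\!\int_0^3|\omega(t,u)|\,du\,dt=o(1).
\end{equation}
Define $G_\theta(T):=\min_{u>0}\{f(0,u)+Th(u/T)\}$. We claim that, uniformly in $T\in(0,2]$,
\begin{equation}\label{eq:HL}
f(T,0)=G_\theta(T)+o_1(1).
\end{equation}

Fix $\delta\in(0,1/2)$ and $u_0\in[\delta,2\delta]$. Given a speed $v(t,u)\in(0,1]$, let $u(t)$ solve $u'=-v(t,u)$ on $[0,T]$ with $u(T)=u_0$. The path stays in $[\delta,3]$, and
\begin{equation}\label{eq:path}
\frac d{dt}f(t,u(t))=\log(1+\partial_uf)-v\,\partial_uf+\omega\le h(v)+\omega .
\end{equation}
Equality holds when $v=1/(1+\partial_uf)$.

First take the constant speed $v=u^*/T$, where $u^*\le T$ attains $G_\theta(T)$. Integrating \eqref{eq:path} gives
\[
f(T,0)\le f(T,u_0)\le G_\theta(T)+8L^2\delta+\int_0^T|\omega(t,u(t))|\,dt .
\]
Next take $v=1/(1+\partial_uf)$, and let $\bar v$ be its time average along the path. By the convexity of $h$,
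\begin{align*}
f(T,0)+8L^2\delta\ge f(T,u_0)&\ge f(0,u_0+T\bar v)+Th(\bar v)-\int_0^T|\omega(t,u(t))|\,dt\\
&\ge G_\theta(T)-\int_0^T|\omega(t,u(t))|\,dt .
\end{align*}
For both speeds, $\partial_uv\ge-2L^2/\delta$ along the path. Therefore $\partial u(t)/\partial u_0=\exp(\int_t^T\partial_uv)\ge e^{-4L^2/\delta}$. Averaging over $u_0$ and changing variables, we obtain
\[
|f(T,0)-G_\theta(T)|\le8L^2\delta+\delta^{-1}e^{4L^2/\delta}\int_0^2\!\!\int_0^3|\omega|\,du\,dt .
\]
Take expectations, use \eqref{eq:HJ}, and let $\delta\to0$ after $n\to\infty$. This proves \eqref{eq:HL}. Part (a) is the case $T=1$.

For (b), note that $\frac d{dt}\{th(u/t)\}=\log(t/u)$. Using $u_\theta$ as a competitor in the definition of $G_\theta(T)$ gives
\begin{equation}\label{eq:touch}
G_\theta(T)\le G_\theta(1)+\int_1^T\log(t/u_\theta)\,dt .
\end{equation}
Take $\tau=0$, $k_+=\lceil(1+\epsilon)n\rceil$ and $T=k_+/n$. By Lemma~\ref{lem:step}(a,b), \eqref{eq:HL} and \eqref{eq:touch},
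\[
\ell_{k_+}\le\frac1{k_+-n}\sum_{n\le k<k_+}\ell_k+o_1(1)\le\log(T/u_\theta)+o_1(1).
\]
Both $\ell_{k_+}$ and $\log(T/u_\theta)$ are bounded, so $1+V_{k_+}\le T/u_\theta+o_1(1)$. Taking expectations gives the first inequality. For $k_-=\lfloor(1-\epsilon)n\rfloor$ and $T=k_-/n$, we get in the same way
\[
\frac1{n-k_-}\sum_{k_-\le k<n}\ell_k\ge\log(T/u_\theta)+o_1(1).
\]
By Jensen's inequality, the average of $1+V_k$ over this range is at least $T/u_\theta+o_1(1)$. Since $\E V_k\le M_\pi(k_-)$, the second inequality follows.

For (c), we indicate the value of $\tau$ by a superscript. By concavity, $\ell_k^0-\ell_k^\tau\ge(V_k^0-V_k^\tau)/(1+V_k^0)$. Also $\E[V_k^\tau\mid\cF_k^0]\le V_k^0$. Hence, for $k<n$,
\[
(1+L^2)\,\E(\ell_k^0-\ell_k^\tau)\ge M_\pi(k,0)-M_\pi(k,\tau)\ge M_\pi(n)-M_\pi(0,\tau).
\]
On the other hand, Lemma~\ref{lem:step}(b) and $D_\theta(n,0)\le D_\theta(n,\tau)$ give
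\[
\sum_{k<n}\E(\ell_k^0-\ell_k^\tau)\le2\E D_\theta(0,\tau)+o(n)\le L^2\tau+o(n).
\]
Combining the two displays proves (c). \hfill$\blacksquare$

\subsection{Application to Low Rank and Sparse Coefficients}
We return to model \eqref{model}. We need the fact that the error of denoising a low rank matrix is asymptotically at most its number of parameters. Donoho and Gavish \cite{DG} proved the matching lower bound, and Romanov and Gavish \cite{RG} conjectured that it is tight. For fixed rank and fixed normalized singular values, the upper bound is attained by the shrinker of Gavish and Donoho \cite{GD}. We need a version that is uniform over signals and ranks, and prove it in Appendix~\ref{app:den}.

\begin{proposition}\label{prop:den}
Under Assumption~\ref{ass}, there are numbers $d_n$ with $d_n/n\to a$ and the following property. For each $\tau>0$, some estimator based on $\sqrt\tau B+W$ has mean squared error at most $d_n/\tau$ for every $B$ of rank at most $r$.
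\end{proposition}

\begin{proposition}\label{prop:up}
Suppose Assumption~\ref{ass} holds and fix $L$. Then $1+M_\pi(n)\le\Psi(a,b)+o(1)$, uniformly over priors supported on the intersection of $\Theta$ with a ball of radius $L$.
\end{proposition}
\begin{proof}
We show that $\pi(1/u_\theta\ge\Psi(a,b)+\eta)\to0$ uniformly, for each $\eta>0$. This suffices. Indeed, we may apply it and Theorem~\ref{thm:gen}(b) with $\lfloor n/(1+\epsilon)\rfloor$ in place of $n$, which multiplies $a$ and $b$ by $1+\epsilon$, and then let $\epsilon\to0$.

Suppose the probability is at least $c>0$ along a sequence of priors. Divide the interval $[(1+4L^2)^{-1},(\Psi(a,b)+\eta)^{-1}]$ into $n$ equal parts. For one of them, the set $A$ of signals with $u_\theta$ in that part has $\pi(A)\ge c/n$. Along a subsequence, these parts converge to a point $\bar u$ with
\[
0<\bar u<1/\Psi(a,b)\le1-a .
\]
Let $\pi_A$ be $\pi$ conditioned on $A$, and let $I_A(\tau)$ be $I(\theta;Y_\tau)$ under $\pi_A$. The difference $\int D_\theta(\tau)\,\pi_A(d\theta)-I_A(\tau)$ is the divergence between the laws of $Y_\tau$ under $\pi_A$ and under $\pi$. It therefore lies in $[0,\log(n/c)]$. The potentials are uniformly Lipschitz near $\bar u$, so $F_\theta(\bar u)\le\min F_\theta+o(1)$ on $A$. Averaging over $\pi_A$ gives
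\begin{equation}\label{eq:approx}
\frac2n\{I_A(nu)-I_A(n\bar u)\}+h(u)-h(\bar u)\ge-o(1),\qquad\bar u<u\le1 .
\end{equation}

Let $J_n(u):=\frac2nI(\gamma;\sqrt{nu}\,\gamma+W)$ under $\pi_A$. This function is concave and nondecreasing, with $J_n(0)=0$. By \eqref{eq:cap} and $s=o(n)$, we have $J_n(1)\le b+o(1)$. Along a further subsequence, $J_n$ converges pointwise to a concave function $J:[0,1]\to[0,b]$.

The Bayes risk given $Y_\tau$ is at most the risk of estimating $B$ and $\gamma$ separately from their own blocks of $Y_\tau$. This holds whatever the dependence between them. So the I-MMSE identity and Proposition~\ref{prop:den} bound the first term in \eqref{eq:approx} by $(d_n/n)\log(u/\bar u)+J_n(u)-J_n(\bar u)$. In the limit,
\begin{equation}\label{eq:key}
(1-a)\log(u/\bar u)\le J(u)-J(\bar u)+u-\bar u,\qquad\bar u<u\le1 .
\end{equation}
Letting $u\downarrow\bar u$ gives $J'(\bar u+)\ge(1-a)/\bar u-1$. By concavity,
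\[
J(\bar u)\ge\bar uJ'(\bar u+)\ge1-a-\bar u .
\]
Now \eqref{eq:key} at $u=1-a$ gives $(1-a)\log((1-a)/\bar u)\le J(1-a)\le b$. This says $1/\bar u\le\Psi(a,b)$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:low}
Under Assumption~\ref{ass}, $\liminf_{n\to\infty}(1+R_n)\ge\Psi(a,b)$.
\end{proposition}
\begin{proof}
The case $a=b=0$ is trivial. Otherwise we choose $B$ and $\gamma$ independently, so that $D_\theta=D_B+D_\gamma$ in the obvious notation.

\emph{The vector.} If $b=0$, set $\gamma=0$ and $w=0$. If $b>0$, fix $w>0$ with $(1-a)\log(1+w)<b$. Take $s$ disjoint blocks of $P=\lfloor p/s\rfloor$ coordinates. Independently in each block, place the value $\sqrt{w/s}$ at a uniformly chosen position. With $\mu^2=nuw/s$, each block contributes to $D_\gamma(nu)$ the deterministic amount
\[
\frac{\mu^2}2-\E\log\Big(\frac1Pe^{\mu^2/2+\mu W_1}+\frac1P\sum_{j=2}^Pe^{\mu W_j-\mu^2/2}\Big).
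\]
This is the mutual information of the block, so it is at most $\min\{\mu^2/2,\log P\}$. By Jensen's inequality in $W_2,\dots,W_P$, it is at least $\min\{\mu^2/2,\log P\}-\log2-\mu$. Since $s=o(n)$,
\[
\frac2nD_\gamma(nu)\to\min\{uw,b\}.
\]

\emph{The matrix.} If $a=0$, set $B=0$. Otherwise $m\to\infty$. Fix $v>0$ and $T\ge6\sqrt v$. Let $\Delta=(\Delta_{11},\Delta_{12},\Delta_{21})$ consist of matrices of sizes $r\times r$, $r\times(q-r)$ and $(m-r)\times r$. Their $d$ entries are independent $\cN(0,v/n)$ variables. Let $\cE$ be the event that all three have spectral norm at most $3\sqrt{v/r}$. Since $rm\le d\le n$ for large $n$, we have $\PP(\cE)\to1$. Condition on $\cE$ and put
\[
B=\begin{pmatrix}B_{11}&\Delta_{12}\\ \Delta_{21}&\Delta_{21}B_{11}^{-1}\Delta_{12}\end{pmatrix},\qquad B_{11}=\frac T{\sqrt r}I_r+\Delta_{11}.
\]
Then $B$ has rank $r$, and its norm is bounded in terms of $v$ and $T$. Its lower right block has norm at most $18v/T$. By the chain rule and the convexity of $\KL$, that block contributes between $0$ and $u(36v/T)^2$ to $\frac2nD_B(nu)$.

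Let $\widetilde D$ be the divergence for the other three blocks. Let $D^\circ$ be the same divergence with the unconditioned Gaussian prior in the mixture. Then $\widetilde D\ge D^\circ+\log\PP(\cE)$ pointwise. Also $\E\widetilde D\le\E D^\circ$, because the true mixture minimizes the average divergence. Hence $\E|\widetilde D-D^\circ|\to0$. Since $\|\Delta\|^2\to av$ in probability,
\[
\frac2nD^\circ=\frac dn\log(1+uv)+\frac{d/n+u\|\Delta\|^2}{1+uv}-\frac dn\to a\log(1+uv)\quad\text{in probability}.
\]

\emph{The potential.} The functions $u\mapsto\frac2nD_\theta(nu)$ are uniformly Lipschitz, so
\[
\sup_{0<u\le1}\big|F_\theta(u)-a\log(1+uv)-\min\{uw,b\}-h(u)\big|\le(36v/T)^2+o_P(1).
\]
As $v\to\infty$, the deterministic potential in this display, minus $a\log v$, converges locally uniformly on $(0,1]$ to
\[
F_\infty(u)=\min\{uw,b\}+u-1-(1-a)\log u .
\]
The branch containing $uw$ is minimized at $u_*=(1-a)/(1+w)$, and the branch containing $b$ at $1-a$. The second minimum exceeds the first by $b-(1-a)\log(1+w)$. So $u_*$ is the unique minimizer of $F_\infty$; when $b=0$ the branches coincide.

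Fix $u_1\in(u_*,1]$. Then $\min_{[u_1,1]}F_\infty>F_\infty(u_*)$. Taking $v$ large and then $T$ large gives $\PP(u_\theta<u_1)\to1$, so $\liminf\E[1/u_\theta]\ge1/u_1$. By the choice of $u_1$ and $w$, this bound can be made arbitrarily close to $\Psi(a,b)$. Finally, apply the construction and Theorem~\ref{thm:gen}(b) with $\lceil n/(1-\epsilon)\rceil$ in place of $n$, and let $\epsilon\to0$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conc}
Under Assumption~\ref{ass}, the smallest worst-case error in model \eqref{model} has the explicit limit $\sigma^2\{\Psi(a,b)-1\}$. The formula separates the roles of the two coefficients. The matrix uses up $r(m+q-r)$ observations, as if it ranged over a linear space of that dimension. The vector then inflates the effective noise by a factor that is exponential in its complexity per remaining observation.

The limit is a benchmark for the regularized estimators of \cite{ZL,LZZ}. For square matrices with $r=o(m)$, the thresholding risks in \cite{DG} and the small-noise formula in \cite{OTH} suggest the worst-case error $\sigma^2(3a+b)/(1-3a-b)$ for the optimally tuned nuclear norm plus $\ell_1$ penalty, when $3a+b<1$. We have not proved that comparison. Our upper bound uses posterior means and exhaustive search, and we do not know how closely it can be approached in polynomial time. Non-Gaussian designs and logistic or Poisson responses are also left open.

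\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By Proposition~\ref{prop:low}, it remains to bound $M_\pi(n)$ uniformly over finitely supported priors on $\Theta$. In this appendix, constants may depend on $a$ and $b$.

\begin{lemma}\label{lem:pilot}
Under Assumption~\ref{ass}, for large $n$ there are an estimator $\check\theta$ based on $Y_\tau$ and an estimator $\tilde\theta$ based on $(x_i,y_i)_{i\le n}$ such that
\[
\sup_{\theta\in\Theta}\E_\theta\|\check\theta-\theta\|^4\le K(n/\tau)^2,\qquad\sup_{\theta\in\Theta}\E_\theta\|\tilde\theta-\theta\|^4\le K .
\]
\end{lemma}
\begin{proof}
Let $\mathcal U$ be the intersection of the cone $\Theta-\Theta$ with the unit ball, and let $S:=\sup_{\xi\in\mathcal U}\langle W,\xi\rangle$. The matrix part of $S$ is at most $\sqrt{2r}$ times the spectral norm of an $m\times q$ Gaussian matrix. The vector part is at most the largest norm of $2s$ coordinates of a Gaussian vector. Thus
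\[
\E S\le K\sqrt{rm+s\log(ep/s)}\le K\sqrt n,
\]
and $\E S^4\le Kn^2$ by Gaussian concentration. A point $\check\theta\in\Theta$ nearest to $Y_\tau/\sqrt\tau$ satisfies $\|\check\theta-\theta\|\le2S/\sqrt\tau$. This proves the first bound.

We next bound packing numbers. Let $\mathcal P\subset\Theta$ be a $1$-separated set in a ball of radius $R\ge1$, and give it the uniform prior. Fix $\eta\in(0,1-a)$. If $\tau=K_1n$ with $K_1$ large, then $\check\theta$ identifies the signal with probability at least $1-\eta$. By Proposition~\ref{prop:den} and \eqref{eq:cap},
\begin{align*}
I(\theta;Y_\tau)&\le\frac12\int_0^\tau\min\Big\{R^2,\frac{d_n}t\Big\}\,dt+\log\binom ps+\frac s2\log\Big(1+\frac{\tau R^2}s\Big)\\
&\le Kn+(d_n+s)\log R .
\end{align*}
Fano's inequality gives $(1-\eta)\log|\mathcal P|\le I(\theta;Y_\tau)+\log2$. Hence there is a fixed $\kappa>0$ such that, for large $n$,
\begin{equation}\label{eq:pack}
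|\mathcal P|\le e^{Kn}R^{(1-2\kappa)n}.
\end{equation}

Let $\mathcal X$ be the matrix with rows $x_i$. Choose a measurable $\tilde\theta\in\Theta$ that minimizes $\|y-\mathcal X\theta'\|$ over $\theta'\in\Theta$ up to an additive error of $1$. Then $\|\mathcal X(\tilde\theta-\theta)\|\le2\|\varepsilon\|+1$. Put
\[
\Lambda:=2\|\varepsilon\|+1+\sup_{\xi\in\mathcal U}\|\mathcal X\xi\|.
\]
By Chevet's inequality, the supremum has mean at most $\sqrt n+\E S$. Gaussian concentration then gives $\PP(\Lambda>t\sqrt n)\le e^{-cnt^2}$ for $t\ge K$.

Let $\mathcal P$ be a maximal $1$-separated subset of the shell $\{\theta'\in\Theta:R/2<\|\theta'-\theta\|\le R\}$. If $\tilde\theta$ lies in this shell, then $\|\mathcal X(\theta'-\theta)\|\le\Lambda$ for some $\theta'\in\mathcal P$. A chi variable with $n$ degrees of freedom is below $t\sqrt n$ with probability at most $(\sqrt e\,t)^n$. So by \eqref{eq:pack}, for all $R$ above a constant,
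\[
\PP(R/2<\|\tilde\theta-\theta\|\le R)\le e^{-cnR^{2\kappa}}+e^{Kn}R^{(1-2\kappa)n}(2\sqrt e\,R^{\kappa-1})^n\le R^{-\kappa n/2}.
\]
Multiplying by $R^4$ and summing over dyadic $R$ proves the second bound.
\end{proof}

We use the pilots through the following localization. Suppose a pilot $\bar\theta$ is computed from a first part of the data, and $\E\|\bar\theta-\theta\|^4\le K_0$. Let $\cE=\{\|\bar\theta-\theta\|\le L\}$, and let $\pi'$ be the law of $\theta$ given the first part and $\cE$. This is a prior on $\Theta$ within a ball of radius $L$. Estimate $\theta$ by the posterior mean for $\pi'$ given the remaining data, or by $\bar\theta$ if $\cE$ has conditional probability zero. Outside $\cE$, the loss is at most $4\|\bar\theta-\theta\|^2$. The risk is therefore at most
\begin{equation}\label{eq:loc}
\E[1_{\cE}M_{\pi'}]+4K_0/L^2,
\end{equation}
where $M_{\pi'}$ is the Bayes risk of $\pi'$ for the remaining data.

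Fix $0<\delta<\epsilon<1-a$. Put $n_1=\lfloor(1-\epsilon)n\rfloor$, $n_2=n-n_1$ and $\tau=\delta n$. First apply \eqref{eq:loc} with the pilot $\check\theta$ based on $Y_\tau$, and with $n_1$ pairs as the remaining data. Use Proposition~\ref{prop:up}, and let $L\to\infty$ after $n\to\infty$. This gives
\begin{equation}\label{eq:side}
\limsup_{n\to\infty}\ \sup_\pi M_\pi(n_1,\delta n)\le\Psi\Big(\frac a{1-\epsilon},\frac b{1-\epsilon}\Big)-1 .
\end{equation}

We now remove the extra observation $Y_\tau$. Apply \eqref{eq:loc} with the pilot $\tilde\theta$ based on the first $n_1$ pairs, and with the last $n_2$ pairs as the remaining data. Here $K_0$ depends on $\epsilon$, but not on $\delta$ or $L$. Theorem~\ref{thm:gen}(c), applied to $\pi'$ with sample size $n_2$, gives
\[
M_\pi(n)\le\E[1_{\cE}M_{\pi'}(0,\tau)]+L^2(1+L^2)\frac\delta\epsilon+\frac{4K_0}{L^2}+o(1).
\]
The first term on the right is the minimum of $\E[1_{\cE}\|\hat\theta-\theta\|^2]$ over estimators based on the first $n_1$ pairs and $Y_\tau$. It is thus at most $M_\pi(n_1,\tau)$. Insert \eqref{eq:side}, and let $n\to\infty$, $\delta\to0$, $L\to\infty$ and $\epsilon\to0$, in this order. We obtain $\limsup R_n\le\Psi(a,b)-1$. \hfill$\blacksquare$

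\section{Proof of Proposition~\ref{prop:den}}\label{app:den}
By scaling, take $\tau=1$ and $Y=B+W$. If $a=0$, the best rank $r$ approximation of $Y$ has risk at most $8r\E\|W\|_2^2=O(d)=o(n)$. So assume $a>0$, which implies $m\to\infty$. We show that the minimax risk is at most $(1+o(1))d$. Passing to subsequences, we may assume that $q/m$ and $r/m$ converge.

Let $\varsigma_1\ge\dots\ge\varsigma_q$ be the singular values of $Y$, and let $\nu=m-q$. Weyl's inequality gives $\varsigma_{r+j}\le\varsigma_j(W)$. Moreover,
\begin{equation}\label{eq:tail}
\E\sum_{j>r}\varsigma_j^2\le(m-r)(q-r).
\end{equation}
To see this, rotate so that only the first $r$ rows of $B$ are nonzero. Let $\Pi$ be the projection onto the span of the first $r$ rows of $Y$. It is independent of the other rows, so $\E\|Y-Y\Pi\|^2=(m-r)(q-r)$, and $Y\Pi$ has rank $r$.

Suppose an orthogonally equivariant Lipschitz map $\Phi$ keeps the singular vectors and replaces $\varsigma_i$ by $\phi_i$. Its divergence is (see \cite{CST})
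\begin{equation}\label{eq:div}
\dv\Phi=\sum_i\Big(\frac{\partial\phi_i}{\partial\varsigma_i}+\nu\frac{\phi_i}{\varsigma_i}\Big)+\sum_{i<j}\Big(\frac{\phi_i-\phi_j}{\varsigma_i-\varsigma_j}+\frac{\phi_i+\phi_j}{\varsigma_i+\varsigma_j}\Big).
\end{equation}
By Stein's identity, the estimator $\Phi(Y)$ has risk $\E[\|Y-\Phi\|^2+2\dv\Phi]-mq$. Likewise, $Y-\Phi(Y)$ has risk $mq-\E[2\dv\Phi-\|\Phi\|^2]$.

\subsection{The Case $r/m\to0$}
We use a Lipschitz variant of the shrinker in \cite{GD}. Fix $\epsilon\in(0,1)$ and put $\bar m=m+q$. Estimate $B$ by $\Phi(Y)$, where
\[
\phi_i=\big(\psi(\varsigma_i)-\sqrt{2\epsilon\bar m}\big)_+,\qquad\psi(x):=\sqrt{(x^2-2\bar m)_+}.
\]
This shrinker is $K_\epsilon$-Lipschitz and vanishes when $\varsigma_i^2\le2(1+\epsilon)\bar m$. The integrand in Stein's formula is always $O(m^2)$. The event $\|W\|_2^2\le(2+\epsilon)\bar m$ fails with probability $O(e^{-c_\epsilon m})$, so we may work on this event. On it, $\phi_j=0$ for $j>r$. Define
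\[
\Xi:=\sup_{x\ge\sqrt{2(1+\epsilon)\bar m}}\Big(\nu+2\sum_{j\le q}\frac{x^2}{x^2-\varsigma_j(W)^2}-x^2+x\psi(x)\Big)_+ .
\]
Then $\Xi\le K_\epsilon\bar m$, and we claim that $\Xi/\bar m\to0$ in probability. If $q/m\to0$, the sum is $o(m)$ and $\nu\le\bar m\le x^2-x\psi(x)$. Otherwise, the Marchenko--Pastur law gives, uniformly in this range of $x$,
\[
\nu+2\sum_{j\le q}\frac{x^2}{x^2-\varsigma_j(W)^2}=x^2-\sqrt{x^4-2\bar mx^2+\nu^2}+o_P(m),
\]
and the square root is at least $x\psi(x)$.

For $i\le r$ with $\phi_i>0$, it follows that
\begin{align*}
(\varsigma_i-\phi_i)^2+\frac{2\phi_i}{\varsigma_i}\Big(\nu+2\sum_{j>r}\frac{\varsigma_i^2}{\varsigma_i^2-\varsigma_j^2}\Big)
&\le\varsigma_i^2+\phi_i^2-2\phi_i\psi(\varsigma_i)+2\Xi\\
&=2(1+\epsilon)\bar m+2\Xi .
\end{align*}
The same final bound holds when $\phi_i=0$. The derivatives and the pairs $i<j\le r$ in \eqref{eq:div} contribute at most $K_\epsilon r^2$. With \eqref{eq:tail}, the risk is at most
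\[
(m-r)(q-r)-mq+2(1+\epsilon)r\bar m+o(r\bar m)=(1+2\epsilon+o(1))d,
\]
uniformly in $B$. Since $\epsilon$ is arbitrary, this case is complete.

\subsection{The Case of Proportional Rank}
Now $d\ge cm^2$, so errors of order $o(m^2)$ are negligible. Let $\alpha=\lim(m-r)/m$ and $\beta=\lim(q-r)/m$. If $\beta=0$, the estimator $Y$ suffices. Assume $\beta>0$. We use a smoothed rotationally invariant estimator, in the spirit of \cite{BABP}. Fix $\kappa>0$, put $\bar\nu=\nu/m$, and define
\[
\mu_0:=\frac1m\sum_i\big(\delta_{\varsigma_i/\sqrt m}+\delta_{-\varsigma_i/\sqrt m}\big),\qquad\mu:=\mu_0+\bar\nu\delta_0,
\]
\[
\phi(x):=\int\frac{x-y}{(x-y)^2+\kappa^2}\,\mu(dy),\qquad\chi(x):=\int\frac{\kappa}{(x-y)^2+\kappa^2}\,\mu(dy).
\]
Estimate $B$ by $Y-\Phi(Y)$ with $\phi_i=\sqrt m\,\phi(\varsigma_i/\sqrt m)$. The map $\Phi$ is bounded and Lipschitz. We have $\partial\phi_i/\partial\varsigma_i=O(\kappa^{-2})$, including the dependence through $\mu$. Since $\phi$ is odd, \eqref{eq:div} gives
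\[
\Gamma:=\frac2{m^2}\big(2\dv\Phi-\|\Phi\|^2\big)=\iint\frac{\phi(x)-\phi(y)}{x-y}\,d\mu\,d\mu-\int\phi^2d\mu-\bar\nu^2\phi'(0)+O\Big(\frac1{m\kappa^2}\Big),
\]
where the quotient means $\phi'(x)$ when $x=y$. Writing $\phi(x)={\rm Re}\int(x-z+i\kappa)^{-1}\mu(dz)$ shows that the double integral equals $\int(\chi^2-\phi^2)\,d\mu$.

If $u+v+w=0$, the cyclic sum of $(1+2uv)(1+w^2)$ equals $3$. Apply this to the three differences of $x,y,z$, divided by $\kappa$. With $P(x)=\kappa^2/(x^2+\kappa^2)$, symmetrization gives
\[
\int(\chi^2-2\phi^2)\,d\mu=\mathcal T(\mu,\mu,\mu),
\]
where
\[
\mathcal T(\mu_1,\mu_2,\mu_3):=\kappa^{-2}\iiint P(x-y)P(y-z)P(z-x)\,\mu_1(dx)\mu_2(dy)\mu_3(dz).
\]
Expand $\mu=\mu_0+\bar\nu\delta_0$ and drop the nonnegative terms that are linear in $\bar\nu$. The cubic term cancels against the corresponding part of $\bar\nu^2\phi'(0)$. The quadratic terms leave $\bar\nu^2\int(x^2+2\kappa^2)(x^2+\kappa^2)^{-2}d\mu_0$. Hence
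\begin{equation}\label{eq:gain}
\Gamma\ge\mathcal T(\mu_0,\mu_0,\mu_0)+(\alpha-\beta)^2\int\frac{\mu_0(dx)}{x^2+\kappa^2}-o(1).
\end{equation}

Consider the symmetrized Marchenko--Pastur density of singular values,
\[
\varrho(x):=\frac1\pi\Big(2(\alpha+\beta)-x^2-\frac{(\alpha-\beta)^2}{x^2}\Big)_+^{1/2},
\]
extended continuously to $x=0$. It has compact support, and
\[
\int\varrho=2\beta,\qquad\int x^2\varrho=2\alpha\beta,\qquad\int\frac{(\alpha-\beta)^2}{x^2}\varrho=2\beta(\alpha-\beta).
\]
It follows that $\pi^2\int\varrho^3=6\beta^2$.

The kernel $P(x-y)$ is positive definite, so it equals $\langle e_x,e_y\rangle$ for vectors $e_x$ in a Hilbert space. Thus $\mathcal T(\mu_1,\mu_2,\mu_3)=\kappa^{-2}\tr(A_1A_2A_3)$, with the positive operators $A_j=\int e_x\otimes e_x\,d\mu_j$. The convexity of $A\mapsto\tr A^3$ on positive operators gives
\[
\mathcal T(\mu_0,\mu_0,\mu_0)\ge3\mathcal T(\mu_0,\varrho,\varrho)-2\mathcal T(\varrho,\varrho,\varrho).
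\]
We have $\iint\{(1+u^2)(1+v^2)(1+(u+v)^2)\}^{-1}du\,dv=\pi^2/3$. Therefore $\mathcal T(\delta_x,\varrho,\varrho)\to\pi^2\varrho(x)^2/3$ uniformly in $x$ as $\kappa\to0$. Write $o_\kappa(1)$ for a deterministic term that tends to zero with $\kappa$. Then
\[
\mathcal T(\mu_0,\mu_0,\mu_0)\ge\int\pi^2\varrho^2\,d\mu_0-4\beta^2-o_\kappa(1).
\]
By the definition of $\varrho$, uniformly in $x$,
\[
\pi^2\varrho(x)^2+\frac{(\alpha-\beta)^2}{x^2+\kappa^2}\ge\big(2(\alpha+\beta)-x^2\big)_+-o_\kappa(1).
\]
Insert these two bounds in \eqref{eq:gain}, keep only the singular values with $j>r$, and use \eqref{eq:tail}. This gives
\[
\E\Gamma\ge4\beta(\alpha+\beta)-2\alpha\beta-4\beta^2-o_\kappa(1)-o(1)=2\alpha\beta-o_\kappa(1)-o(1).
\]
The risk equals $mq-\frac{m^2}2\E\Gamma$, so it is at most $d+(o_\kappa(1)+o(1))m^2$, uniformly in $B$. Letting $\kappa\to0$ after $m\to\infty$ finishes the proof. \hfill$\blacksquare$

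\end{document}
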